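# A Short Proof for Streaming Submodular Maximization with On-Demand Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Tu, Oettershagen, and Gionis study a recommender that reads a stream of news items and shows at most $k$ of them whenever the user visits. Their main theorem says that the algorithm Storm++, given only an upper bound on the number of visits, is $1/(8\delta)$-competitive with memory independent of the stream length. We give a short, self-contained proof. It consists of one charging argument and two lines about greedy selection, and it needs no matroid reduction, no induction over visits, and no external approximation theorem. For the same algorithm it gives the ratio $1/(2\delta+6)\ge 1/(8\delta)$. An example shows that no ratio above $1/(2\delta+2)$ holds in general.

## 1 Introduction

A streaming algorithm for submodular maximization usually answers once, after the last item. A news site must answer at every visit, and it cannot take back a page it has shown. Wang et al. [8] model this task as *Streaming Stochastic Submodular Maximization with On-demand Requests* (S3MOR). They give two algorithms with small memory. Storm works from one estimate of the number of visits. Storm++ runs Storm on estimates spaced $\delta$ apart and chooses greedily among the results.

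An algorithm is *$c$-competitive* if it always obtains at least $c$ times the offline optimum. The proof that Storm++ is $1/(8\delta)$-competitive [8, Theorem 3.2 and Appendix C] has four stages:

1. It builds an auxiliary stream and partition matroid, both depending on the choices of the algorithm.
2. It applies the $1/4$-approximation theorem of Chekuri et al. [3] to that instance.
3. It averages over the candidate sets that were never output.
4. It compares Storm++ with one run of Storm, using an induction with signed error terms and a further lemma that bounds their sum.

**Complexity measures.** We use the measures of [8]. *Time* counts evaluations of the objective over the whole stream, and *space* counts the item records kept for one user. *Response time* counts evaluations between a request and its answer. As in [8], the item that arrives in the same step as a request is processed first and is not charged to the response.

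**Table 1.** Guarantees for $N$ items, $T\le T'$ visits, and $k$ items per visit.

| Algorithm | Ratio in [8] | Ratio proved here | Time | Space | Response time |
|---|---|---|---|---|---|
| Storm | $\frac{1}{4(T'-T+1)}$ | $\frac{1}{2(T'-T)+4}$ | $O(NkT')$ | $O(kT')$ | $O(T')$ |
| Storm++ | $\frac{1}{8\delta}$ | $\frac{1}{2\delta+6}$ | $O(NkT'^2/\delta)$ | $O(kT'^2/\delta)$ | $O(T')$ |

**Our contributions.** We keep both algorithms and replace their analysis.

- We prove one inequality for Storm directly on the input stream (Lemma 3.1). Its short proof replaces stages 1–3, including the proof of the theorem imported from [3].
- We replace stage 4 by two lines, inequalities (5) and (6).
- Unused candidate sets enter our inequality as an additive term rather than a factor. This gives the better ratios in Table 1, which are nearly tight (Proposition 3.4).

**Notation and background.** We write $[n]=\{1,\dots,n\}$. On multisets, $+$ adds multiplicities and $\subseteq$ compares them. For a sequence $X^1,X^2,\dots$ we put $X^{<t}=X^1+\dots+X^{t-1}$. No proof below relies on a cited result.

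### Related work

The problem and both algorithms are due to Wang et al. [8]. We know of no other proof of their theorem.

Swapping in an item that is worth twice the item it evicts gives a $1/4$-approximation under a matroid constraint. This was shown by Chakrabarti and Kale [1], who also give a separate charging scheme for partition matroids. Chekuri et al. [3] introduced the incremental values that Storm uses, and observed that they sum to the objective and grow over time. Chan et al. [2] use dummy elements and a non-decreasing minimum value for uniform matroids. Our charging argument is a streamlined form of these analyses. Following fixed slots removes the exchange lemma of [3], and we bound accepted and rejected items through a single sum. Other algorithms improve $1/4$ to about $0.3178$ [2, 5], which is optimal for one pass with memory near-linear in the rank [7].

Inequality (5) is the classical greedy argument of Fisher et al. [6]. Wang et al. use that argument for their linear-memory baseline, and we observe that it also covers the selection step of Storm++. Our tightness example uses geometrically growing bundles, as does the example of Dütting et al. [4, Appendix B] for swapping under a cardinality constraint.

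## 2 Coverage with on-demand requests

**Problem setting.** Items $V_1,\dots,V_N$ arrive in order. Each $V_i$ is a subset of the topics $\{c_1,\dots,c_d\}$ and has a click probability $p_i$. An item may be shown at several visits, and each showing is an independent chance of a click. The model of [8] expresses this with distinct copies, and we use multisets.

**Objective function.** For a multiset $X$ of items, let $q_j(X)$ be the product of $1-p_i$ over the items $V_i\in X$ that contain $c_j$, with multiplicity. The expected number of topics covered is $f(X)=\sum_j(1-q_j(X))$. The marginal gain of $X$ given $Y$ is

$$f(X\mid Y):=f(X+Y)-f(Y)=\sum_{j=1}^d q_j(Y)\bigl(1-q_j(X)\bigr).$$

Thus $f(\emptyset)=0$, $f$ is monotone, and $f(X\mid Y)$ does not increase when $Y$ grows. The upper bounds on the optimum use only these three properties, mostly in the following standard form.

**Lemma 2.1.** *If $Z\subseteq X^1+\dots+X^n$ and $Y^i\subseteq X^{<i}$ for every $i\in[n]$, then $f(Z)\le\sum_{i=1}^n f(X^i\mid Y^i)$.*

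**Problem 2.2 (S3MOR [8]).** *The input is a stream of triples $(V_i,p_i,\tau_i)$, where $\tau_i=1$ signals a visit and $\tau_i=0$ otherwise. At the $t$-th visit, the algorithm irrevocably presents a set $S^t$ of at most $k$ items that have arrived so far. The goal is to maximize $f(S^1+\dots+S^T)$. The number $T$ of visits is unknown, but a bound $T'\ge T$ is given.*

We assume $T\ge1$, since otherwise the optimum is zero. We fix an optimal offline solution $O^1,\dots,O^T$ and write $O=O^1+\dots+O^T$.

## 3 Analysis of the limited-memory algorithms

### 3.1 One estimate of the number of visits

Storm keeps $m$ candidate sets $A^1,\dots,A^m$. Let $A=A^1+\dots+A^m$ be all copies currently stored, including those in sets already output. The *incremental value* of a stored copy $e$ is

$$\nu(e)=f\bigl(e\mid\text{the copies now in $A$ that were inserted before $e$}\bigr).$$

> **Algorithm 1: Storm$(m)$** [8]
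>
> Start with $m$ empty candidate sets, all active. For each triple $(V,p,\tau)$:
>
> 1. *Offer* $V$ to each active set $A^j$ in turn. If $|A^j|<k$, insert a copy of $V$. Otherwise take $e\in A^j$ with the least $\nu(e)$, and replace it by a copy of $V$ if $f(V\mid A)\ge2\nu(e)$.
> 2. If $\tau=1$ and this is visit $t$, choose an active set $A^j$ that maximizes $f(A^j\mid G^{<t})$. Output $G^t=A^j$ and deactivate $A^j$.

Ties are broken arbitrarily. The next lemma is the core of the analysis.

**Lemma 3.1.** *Let $m\ge T$, and let $G=G^1+\dots+G^T$ be the output of Storm$(m)$. Then*

$$f(O)\le4f(G)+2(m-T)\,f(G^T).$$

Taking $m=T'$ and using $f(G^T)\le f(G)$ gives the following strengthening of [8, Theorem 3.1].

**Theorem 3.2.** *Storm$(T')$ is $\frac1{2(T'-T)+4}$-competitive. It uses space $O(kT')$, time $O(NkT')$, and response time $O(T')$.*

### 3.2 Several estimates in parallel

> **Algorithm 2: Storm++** [8]
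>
> Run a separate instance of Storm$(m)$ for each $m\in\{\delta,2\delta,\dots,\lceil T'/\delta\rceil\delta\}$.
>
> At visit $t$, every instance that still has an active set proposes its $t$-th output. Present a proposal $B^t$ that maximizes $f(B^t\mid B^{<t})$. The instances are not affected by this choice.

The next statement contains the main theorem of [8].

**Theorem 3.3.** *For every integer $\delta\ge1$, Storm++ has competitive ratio at least*

$$\frac1{2\delta+6}\ \ge\ \frac1{8\delta}.$$

*For $\delta\le T'$, it can be implemented with space $O(kT'^2/\delta)$, time $O(NkT'^2/\delta)$, and response time $O(T')$.*

The condition $\delta\le T'$ is implicit in the resource bounds of [8]: for larger $\delta$ there is a single instance, and it keeps $\delta$ sets.

To prove the ratio, we apply Lemma 3.1 to the smallest estimate $m\ge T$. Greedy selection ensures that Storm++ obtains at least half of $f(G)$ and at least all of $f(G^T)$. The proofs are in Appendices A and B.1. The resulting constants leave little room for improvement.

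**Proposition 3.4.** *Let $T=1$. No competitive ratio above $1/(2m+2)$ holds for Storm$(m)$ for all $k$. Hence Theorem 3.2 is tight for $T=1$, and no ratio above $1/(2\delta+2)$ holds for Storm++ in general.*

## 4 Conclusion

The guarantee of Storm++ follows from two facts: the value held in each memory slot never falls, and greedy selection loses at most a factor of two. Arguing from these facts directly shortens the proof and places the worst-case ratio between $1/(2\delta+6)$ and $1/(2\delta+2)$. We leave its exact value open.

## Appendix

## A Omitted proof of Section 2

**Proof of Lemma 2.1.** By monotonicity, telescoping, and diminishing returns,

$$f(Z)\le f(X^1+\dots+X^n)=\sum_i f(X^i\mid X^{<i})\le\sum_i f(X^i\mid Y^i).\qquad\square$$

## B Omitted proofs of Section 3

### B.1 Proof of the guarantees

**Proof of Lemma 3.1.** Stop the run at visit $T$, and let $A_{\rm end}$ be the final value of $A$. Rename the candidate sets so that $A^t$ is the one output at visit $t$, for $t\in[T]$. This set is active until visit $t$, so it is offered every item of $O^t$.

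View each candidate set as $k$ *slots*. The *value* of a slot is $\nu$ of its occupant, or $0$ if it is empty. By telescoping, the slot values always sum to $f(A)$. The *gain* of an offer of $V$ is $g=f(V\mid A)$, evaluated just before that offer. If $\theta$ is the least slot value in the receiving set, the offer is accepted exactly when $g\ge2\theta$, and it then takes a slot of value $\theta$.

After an acceptance, that slot has value at least $g$, since the predecessors of the new copy were all in $A$. Its value has therefore risen by at least $g-\theta\ge g/2$. Every other stored copy can only lose a predecessor, so *no slot value ever falls*.

Mark every accepted offer, and also every offer of an item of $O^t$ to $A^t$, for $t\in[T]$. List the items of the marked offers in the order the offers were made, one copy per offer. The list contains $O$, and at each marked offer the current $A$ is contained in the earlier part of the list. Lemma 2.1 gives

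$$f(O)\le\sum_{\text{marked offers}}g.\tag{1}$$

Each accepted offer raises $f(A)$ by at least $g/2$, so

$$\sum_{\text{accepted offers}}g\le2f(A_{\rm end}).\tag{2}$$

For each $t\in[T]$, at most $k$ marked offers to $A^t$ are rejected. Assign them to distinct slots of $A^t$. Each has gain less than twice the value of its slot at that moment, and hence less than twice the final value. For $e\in G$, the final $\nu(e)$ is at most the marginal gain of $e$ given the earlier copies in $G$ alone, and these marginal gains sum to $f(G)$. Thus

$$\sum_{\text{rejected marked offers}}g\le2f(G).\tag{3}$$

Finally, every set $A^j$ with $j>T$ was active at the last visit, where $G^T$ was chosen. So $f(A^j\mid G^{<T})\le f(G^T\mid G^{<T})\le f(G^T)$. Lemma 2.1, applied to the list $G,A^{T+1},\dots,A^m$, gives

$$f(A_{\rm end})\le f(G)+(m-T)f(G^T).\tag{4}$$

Substituting (2)–(4) into (1) proves the lemma. $\square$

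**Proof of Theorems 3.2 and 3.3.** The ratio in Theorem 3.2 was derived in Section 3.1. For Theorem 3.3, let $m$ be the smallest estimate with $m\ge T$, so that $m-T\le\delta-1$. Let $G^1,\dots,G^T$ be the proposals of Storm$(m)$, and let $B=B^1+\dots+B^T$. The selection rule says that $f(G^t\mid B^{<t})\le f(B^t\mid B^{<t})$ for every $t$, and the right-hand sides sum to $f(B)$. Hence

$$f(G)\le f(B)+\sum_{t=1}^T f(G^t\mid B^{<t})\le2f(B),\tag{5}$$

$$f(G^T)\le f(B^{<T})+f(G^T\mid B^{<T})\le f(B),\tag{6}$$

where each line starts with Lemma 2.1, applied to the lists $B,G^1,\dots,G^T$ and $B^{<T},G^T$ respectively. Lemma 3.1 now gives

$$f(O)\le8f(B)+2(\delta-1)f(B)=(2\delta+6)f(B)\le8\delta f(B).$$

**Complexity analysis.** Storm$(m)$ stores at most $mk$ copies together with their insertion order. An offer takes $O(k)$ evaluations, and finding the best active set takes $O(m)$. Its space, time, and response time are therefore $O(mk)$, $O(Nmk)$, and $O(m)$.

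For $\delta\le T'$, Storm++ runs at most $2T'/\delta$ instances, each with $m\le2T'$, and it stores at most $kT'$ presented copies. This gives its space and time bounds. For the response time, let each instance find its best active set as part of processing every item, whether or not a request follows. This costs $O(m)$ evaluations per item and instance, which is within the time bound, and it changes no output. A request then only compares the prepared proposals, using $O(T'/\delta)\subseteq O(T')$ evaluations. $\square$

### B.2 Tightness of the analysis

This subsection is not used in the proofs above.

**Proof of Proposition 3.4.** Let all click probabilities be $1$, and take $R\ge2$ and $k=R^2$. The stream has phases $r=0,\dots,R-1$. Phase $r$ consists of $mk$ ordinary items with $2^r$ new topics each, followed by a *summary* item equal to their union. After the phases come $k-R$ *closing* items with $2^R-1$ new topics each. The only visit is at the last item.

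In phase $0$ an ordinary item has gain at most $1$, so it never displaces a copy of value $1$. Its first accepted copy raises one slot from $0$ to $1$, and any further copies have value $0$. After $mk$ items, each slot holds a different one of them and has value $1$.

In phase $r\ge1$ each ordinary item raises one slot from $2^{r-1}$ to $2^r$. It then has gain $0$ and is rejected by the remaining sets. So the ordinary items of each phase end up filling all the slots, and the summary item, having gain $0$, is rejected. The closing items are rejected because $2^R-1<2\cdot2^{R-1}$.

Storm$(m)$ therefore covers $k2^{R-1}$ topics. The $R$ summaries and the $k-R$ closing items form a feasible set that covers $(mk+k-R)(2^R-1)$ topics. The second quantity divided by the first tends to $2m+2$ as $R\to\infty$. When $T'=\delta$, Storm++ coincides with Storm$(\delta)$, which gives the last claim. $\square$
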